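# An Invariance Principle for Relational Learning on Sparse Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing limit theory for relational empirical risk minimization concerns samples whose average degree diverges. We treat samples of bounded average degree, collected from a fixed population graph by independent vertex and edge sampling. We prove an invariance principle: if two populations are close in cut norm and the expected sample degrees are uniformly integrable, then every local model with compact parameter spaces attains asymptotically the same training and test risks on the two samples. Consequently, for such models, a sample from any population without dense spots is equivalent to a sparse stochastic block model, even when the two laws are asymptotically singular. We then study semi-supervised node classification on populations that are close in cut norm to a block model with positive parameters. The Bayes risk of the block model is the asymptotic minimax risk, up to an arbitrarily small change in the fraction of revealed labels. A single classifier, which is not computationally efficient, attains it for all such block models.

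## 1 Introduction

A network data set is usually a small part of a larger network. We ask what can be said about learning from such data when the larger network is a fixed graph, and the only randomness lies in how the part was collected.

For non-relational data the answer is classical. Units drawn uniformly from a large population are essentially i.i.d., whatever the population is. This has two consequences. (1) The behavior of a learning method can be computed in a simple probability model. (2) Optimality results proved in that model apply to fixed populations.

Veitch, Austern, Zhou, Blei and Orbanz [1] begin the corresponding program for graphs. They define relational empirical risk minimization (ERM), which fits an embedding for every vertex by minimizing the expected loss on a random subgraph. They assume the data is collected by $p$-sampling, which keeps each population vertex independently [2], and prove that the minimal risk converges. They ask for a relational analogue of statistical learning theory, and for a treatment of other collection mechanisms.

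In their limit the average degree of the sample diverges, as it does in the finer analysis of Davison and Austern [3]. Large degree is also what makes subsampling theorems for optimization problems work [4]. For example, Bei and Wu [5] show that vertex sampling preserves the max-cut fraction when the sampled average degree diverges, and that this can fail when it is bounded.

Many observed networks have small average degree. The number of embedding parameters is then proportional to the number of edges, and overfitting persists in the limit. Sharp results in this regime are usually proved for the sparse stochastic block model, whose edges are independent given the vertex types. Sampling gives no evident reason to believe that model: once the vertices of an induced subgraph are chosen, its edges are not random at all.

This paper establishes versions of (1) and (2) at bounded average degree.

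1. If expected degrees are uniformly integrable, the risks attainable by a local model depend on the population only through its cuts. If the population has no dense spots, they are the risks attainable on a stochastic block model.
2. For node classification, a worst-case population with the cuts of a positive block model is asymptotically as hard as the block model itself, and no harder, up to an arbitrarily small change in the label rate.

The closest earlier results concern connectivity. Bollobás, Janson and Riordan [6] show that the cut metric controls the giant component of a graph with independent edges. Diskin and Krivelevich [7] show that a slightly supercritical vertex sample of a pseudorandom graph has the giant component of an Erdős–Rényi graph; see also [8]. Our comparison covers optima and partition functions over all assignments to the vertices, which the local structure of a graph does not determine. For classification, Baranwal, Fountoulakis and Jagannath [9] find the best local rule under a sparse block model. We compete with all rules, and do not assume that the block model generated the data.

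Section 2 defines the sampling scheme, and Section 3 the models. Section 4 states and discusses the results. The proofs are in the appendix.

## 2 Populations and Sparse Samples

A *population* is a symmetric matrix $A\in[0,1]^{V\times V}$ with zero diagonal, where $V$ is finite. Its *sample* $G_A$ is generated by the following independent choices.

1. Put each $v\in V$ in a set $S$ with probability $p_v\in(0,1]$.
2. Put each pair $uv$ in a graph $\Gamma$ on $V$ with probability $A_{uv}$.
3. Give each $v$ a mark from a fixed finite set, with a law that may depend on $v$.

Then $G_A$ is the marked induced subgraph $\Gamma[S]$. If $A$ is an adjacency matrix and $p_v\equiv p$, this is $p$-sampling, except that we keep isolated vertices. Multiplying $A$ by $\rho$ adds edge sampling at rate $\rho$. Marks can encode labels, features, and a split into training and test vertices.

The expected sample size is $n=\sum_vp_v$. All limits are along sequences with $n\to\infty$. The set $V$, the populations, the $p_v$ and the mark laws may all vary along the sequence.

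The expected sample degree of $v$ is $d^A_v=\sum_up_uA_{uv}$. For a matrix $T$, put
$$
T(U,U')=\sum_{u\in U,\,v\in U'}p_up_vT_{uv},\qquad \|T\|_\square=\max_{U,U'\subseteq V}|T(U,U')|.
$$
We compare two populations $A$ and $B$ that share $V$, the $p_v$ and the mark laws. The two conditions we use are

$$
\|A-B\|_\square=o(n),\tag{C}
$$

$$
\lim_{c\to\infty}\limsup_{n\to\infty}\frac1n\sum_vp_v\,d^B_v\,\mathbf 1\{d^B_v>c\}=0.\tag{D}
$$

Condition (D) is uniform integrability of the degrees. It keeps the average degree bounded and allows heavy tails. Neither condition requires the samples to be locally tree-like.

## 3 Local Models

A relational ERM model [1] has a global parameter $\gamma\in\Omega_\gamma$, embeddings $\lambda:S\to\Omega_\lambda$, a randomized routine $\mathsf{Sample}$ that returns a subgraph, and a loss $L$. Its empirical risk is
$$
\hat R(\gamma,\lambda;G)=\mathbb E\,[L(\mathsf{Sample}(G);\gamma,\lambda)\mid G].
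$$
We take $\Omega_\gamma$ and $\Omega_\lambda$ to be fixed compact metric spaces. The *$r$-ball* of a vertex is the rooted, marked subgraph induced by the vertices within distance $r$ of it. Functions of balls are always invariant under isomorphism.

**Definition 3.1.** A model is *local* if its loss is bounded and the following hold for some constants $r,m,C$.

1. $\mathsf{Sample}$ first draws roots $v_1,\dots,v_m$ independently. Root $i$ equals $v$ with probability proportional to a weight $w_i(v)\in[0,C(1+\deg v)]$, which is a function of the $r$-ball of $v$.
2. When the roots are at pairwise distance greater than $2r+1$, the expected loss given the roots is a fixed bounded function of $\gamma$ and of the $m$ $r$-balls with their embeddings. For fixed balls, this function is continuous in $\gamma$ and the embeddings.

The model is *non-degenerate* if each $n^{-1}\sum_{v\in S}w_i(v)$ is bounded away from zero in probability in the samples considered.

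**Random walks.** Consider a walk on $j$ vertices started at a uniform non-isolated vertex. It has one root, of weight $\mathbf 1\{\deg v\ge1\}$. The loss may use skipgram windows or the induced subgraph.

**Negative sampling.** The unigram probability of $v$ for this walk is proportional to $u(v)=\sum_x\Pr_x(\text{the walk visits }v)$. This is a function of the $j$-ball of $v$, and stationarity of the degree measure gives $u(v)\le j\deg v$. Each negative example is therefore one more root, of weight $u(v)^{3/4}$.

**Edges and message passing.** A uniform edge is drawn from a root of weight $\deg v$. Bounded continuous losses computed by a message-passing network of fixed depth are also local. Remark D.2 treats $p$-sampling as the training routine.

### Free energies

We analyze all local models through one family of statistics. Fix $r$ and $q$, and give each mark a nonempty list of allowed colors in $[q]$. A *coloring* $\sigma$ gives each vertex an allowed color. Its *census* $N(G,\sigma)$ is the vector that counts the vertices by the isomorphism class of their colored $r$-balls. A *free energy* is a statistic
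$$
F(G)=\log Z(G),\qquad Z(G)=\sum_\sigma\exp\Psi(N(G,\sigma)),
$$
where $\Psi$ is $\kappa$-Lipschitz for the $\ell_1$ norm. The function $\Psi$ may vary with $n$, but $r,q,\kappa$ are fixed. No convexity is assumed.

**Definition 3.2.** Independent samples $G_A$ and $G_B$ are *equivalent* if $\mathbb E|F(G_A)-F(G_B)|=o(n)$ for every free energy.

Under (D), equivalence implies closeness in the local-global sense of [10, 11] (Lemma D.1). It also compares the numbers of colorings, in the spirit of [12].

## 4 Theory

The first result is the invariance principle. It is proved in Appendix C.

**Theorem 4.1.** *If (C) and (D) hold, then $G_A$ and $G_B$ are equivalent.*

Its consequence for relational ERM is proved in Appendix D.

**Theorem 4.2.** *Assume (C) and (D). Let $\hat R^1,\dots,\hat R^J$ be the risks of non-degenerate local models with common parameter spaces. Then*
$$
\sup_{\lambda}\,\inf_{\lambda'}\,\max_{j}\,\sup_\gamma\big|\hat R^j(\gamma,\lambda;G_A)-\hat R^j(\gamma,\lambda';G_B)\big|\longrightarrow0
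$$
*in probability, and likewise with $A$ and $B$ exchanged. In particular, the minimal empirical risks on the two samples differ by $o_p(1)$.*

Take $\hat R^1$ to be a training risk and $\hat R^2$ a test risk. Suppose that, with high probability, every $\epsilon$-minimizer on $G_B$ has test risk at most $t$. Then every $\epsilon/2$-minimizer on $G_A$ has test risk at most $t+o_p(1)$.

We next show when $B$ can be taken to be a block model. Write $p(U)=\sum_{v\in U}p_v$. The population has *no dense spots* if, for some constant $C$,
$$
A(U,U')\le C\,p(U)\,p(U')/n+o(n)\quad\text{uniformly in }U,U'.
$$
For instance, every subgraph of a $D$-regular graph whose nontrivial eigenvalues are $o(D)$ in absolute value has this property when $p_v\equiv c/D$. The next three results are proved in Appendix E.

**Theorem 4.3.** *Suppose $A$ has no dense spots, and let $k_n\to\infty$ arbitrarily slowly. There are types $z:V\to[k_n]$ and symmetric matrices $W\in[0,C]^{k_n\times k_n}$ such that (C) and (D) hold for $B_{uv}=W_{z_uz_v}/n$, $u\ne v$. Hence $G_A$ is equivalent to the sparse stochastic block model $G_B$.*

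**Corollary 4.4.** *Take a $D$-regular graph on $V$ whose nontrivial eigenvalues are $o(D)$ in absolute value. Keep vertices with probability $p$ and edges with probability $\rho$, where $p\rho D=c$ is fixed and $n=p|V|\to\infty$. The sample is equivalent to an Erdős–Rényi graph with $\mathrm{Bin}(|V|,p)$ vertices and edge probability $c/n$. Its independence number and maximum cut, divided by $n$, converge in probability to the same constants as for $G(n,c/n)$.*

Those constants exist by [13]. By [14], the limiting fraction of edges in a maximum cut is $\frac12+P_*/\sqrt c+o(1/\sqrt c)$ as $c\to\infty$, where $P_*\approx0.7632$. The population value is $\frac12+o(1)$. So the corollary gives the exact amount of overfitting for these populations in the regime where the subsampling theorem of [5] stops.

The cut condition is necessary for equivalence with a block model at all degrees.

**Proposition 4.5.** *Let $p_v\equiv p\to0$, let the marks be types $z_v\in[k]$, and let $B_{uv}=W_{z_uz_v}/n$ for $u\neq v$, with $W$ fixed. Suppose $A$ satisfies (D) but (C) fails. Then, for every large enough constant $K$, the samples of $A$ and $B$ at rate $Kp$ are not equivalent.*

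### Semi-supervised node classification

Fix a finite label set $\mathcal Y$. A *positive block model* is a triple $\Theta=(\pi,W,\ell)$. Here $\pi$ is a positive probability vector on some $[k]$, $W$ is a symmetric $k\times k$ matrix with positive entries, and $\ell:[k]\to\mathcal Y$ is onto. The graph $\mathrm{SBM}_n(\Theta)$ has $\mathrm{Poisson}(n)$ vertices with i.i.d. types drawn from $\pi$. Types $a,b$ are joined independently with probability $W_{ab}/n$, and type $a$ has label $\ell(a)$.

A labeled population has *block structure* $\Theta$ if there are types $z_v\in[k]$ such that:

- the label of $v$ is $y_v=\ell(z_v)$;
- $p(\{v:z_v=a\})=\pi_an+o(n)$ for each $a$;
- (C) holds for $B_{uv}=W_{z_uz_v}/n$, $u\neq v$.

Each sampled label is revealed independently with probability $\alpha\in(0,1)$. A classifier sees the sampled graph, with its vertices in random order, and the revealed labels. Its *error* is the expected number of unrevealed vertices it misclassifies, divided by $(1-\alpha)n$. Let $R^*_n(\Theta,\alpha)$ be the smallest error of any classifier on $\mathrm{SBM}_n(\Theta)$.

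**Theorem 4.6.** *Fix $\alpha\in(0,1)$.*

*(a) There is a randomized classifier, depending only on $n,\alpha,\mathcal Y$, with the following property. For every positive block model $\Theta$, every sequence of populations with block structure $\Theta$, and every $\alpha'\in(0,\alpha)$, its error is at most $R^*_n(\Theta,\alpha')+o(1)$.*

*(b) Fix a positive block model $\Theta$ and let $p_v\equiv n/|V|\to0$. For every sequence of classifiers there are populations with entries in $\{0,1\}$ and block structure $\Theta$ on which the error is at least $R^*_n(\Theta,\alpha)-o(1)$.*

The proof is in Appendix F. The function $R_n^*(\Theta,\cdot)$ is nonincreasing, so every subsequence has a further subsequence along which it converges pointwise. Along that subsequence, the two bounds agree for all but countably many $\alpha$.

### Interpretation and Significance

Theorem 4.3 derives the sparse block model from the way the data is collected. For local models, conditional independence of edges need not be assumed about the population.

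This is not a coupling statement. In Corollary 4.4, take $\rho=1$, $c>2$ and $\log D=o(\log|V|)$. With high probability $G_A$ is one of $e^{o(n\log n)}$ graphs, since it is determined by $S$. Each isomorphism class with typical vertex and edge counts has probability at most $e^{-(c/2-1+o(1))n\log n}$ under $G_B$. So the two laws are asymptotically singular.

Nor is it a statement about neighborhoods alone. Samples from one expander and from two disjoint expanders have the same local limit, but for large $c$ their minimum bisections differ by order $n$.

Theorem 4.6 says that the block model is a least favorable population, for any number of classes and any signal strength. An adversary may design the whole population, subject only to its cuts, and gains nothing asymptotically. By contrast, a monotone adversary who edits the *observed* graph can move the detection threshold [15].

The results are qualitative. The proof gives a very weak rate in the cut distance, and the classifier sums over all type assignments.

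## 5 Conclusion

At bounded average degree, and under (D), the cuts of a population determine what local models can achieve on its samples. For populations with positive block structure, they also determine the minimax error of node classification, in the sense of Theorem 4.6.

Several questions are not addressed here. We compare two sequences, and do not prove in general that either converges. We do not treat link-tracing designs, in which vertices are not chosen independently. It would also be useful to know how fast the embedding dimension may grow.

---

# Appendix

## A Overview of Proofs

We interpolate linearly between $A$ and $B$. The derivative of the expected free energy pairs $B-A$ with the effect of adding one edge $xy$. The main step is to compute this effect for all pairs of population vertices, sampled or not, from the Gibbs measure of a single sample. The resulting matrix is close to a bounded combination of rectangles, so the cut norm controls the pairing.

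Interpolation with an expansion of the logarithm is standard for diluted spin systems with independent edges [13, 16]. Polynomial approximation in an algebra of test functions, and the duality argument of Appendix E, come from proofs of the dense model theorem [17, 18]. Appendix F uses weak side information, as in [19], and Savage's representation of proper scoring rules [20].

Appendix B collects three lemmas. Appendices C to F prove the results in the order stated.

## B Preliminaries

### B.1 Sizes of neighborhoods

If (C) and (D) hold, then $A$ also satisfies (D). Indeed, $\sum_vp_v|d_v^A-d_v^B|\le2\|A-B\|_\square$, and
$$
d^A_v\,\mathbf 1\{d^A_v>2c\}\le2|d^A_v-d^B_v|+d^B_v\,\mathbf 1\{d^B_v>c\}.
$$

**Lemma B.1.** *Suppose $d_v\le c$ for all $v$. For $x\in V$, let $b_x$ be the number of vertices in the $R$-ball of $x$ in $\Gamma[S\cup\{x\}]$. Then $\mathbb Eb_x^2\le C_0$, where $C_0$ depends only on $c$ and $R$.*

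*Proof.* Any two vertices of the ball lie in a subtree that contains $x$ and has at most $2R$ edges. So $b_x^2$ is at most $(2R+1)^2$ times the number of such subtrees. Summing out leaves one at a time shows that a given rooted tree with $j$ edges has at most $c^j$ copies rooted at $x$ in expectation. ∎

A family of nonnegative random variables $Y_{n,M}$ is *negligible* if $\lim_{M\to\infty}\limsup_n\mathbb EY_{n,M}/n=0$. A family of random sets is negligible if their sizes are.

**Lemma B.2.** *In the sample of a population satisfying (D):*

*(a) $\sum_{v\in S}\deg v\,\mathbf 1\{\deg v>M\}$ is negligible;*

*(b) if $X\subseteq S$ is negligible, so are $\sum_{v\in X}\deg v$ and the set of vertices within distance $r$ of $X$;*

*(c) the set of vertices whose $r$-ball has more than $M$ vertices is negligible.*

*Proof.* Given $v\in S$, its degree has mean $d_v$ and second moment at most $d_v^2+d_v$. For $M\geq 1$, it follows that
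$$
\mathbb E[\deg v\,\mathbf 1\{\deg v>M\}\mid v\in S]\le d_v\mathbf 1\{d_v>M^{1/4}\}+2M^{-1/2}.
$$
This gives (a). For every $K$,
$$
\sum_{v\in X}\deg v\le K|X|+\sum_{v\in S}\deg v\,\mathbf 1\{\deg v>K\}.
$$
Hence the degree sum of $X$ is negligible, and so is the neighborhood of $X$. Iterating gives (b). Finally, a vertex at distance more than $r$ from all vertices of degree above $K$ has at most $(K+1)^r$ vertices in its ball. So (c) follows from (a) and (b). ∎

### B.2 The rectangle norm

Let $V_0\subseteq V$. For a matrix $g$ on $V_0\times V_0$, define
$$
\|g\|_*=\inf\Big\{\sum_i|c_i|:\ g=\sum_ic_i\mathbf 1_{U_i\times U_i'}\Big\}.
$$

**Lemma B.3.** *(a) This is a norm, and $\|gg'\|_*\le\|g\|_*\|g'\|_*$ for the entrywise product.*

*(b) $\big|\sum_{x,y\in V_0}p_xp_yT_{xy}g_{xy}\big|\le\|T\|_\square\|g\|_*$.*

*(c) For any maps $a,a':V_0\to V$, the matrices $\mathbf 1\{a(x)\ne a'(y)\}$ and $\mathbf 1\{a(x)=a'(y)\}$ have norm at most $5$.*

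*Proof.* Rectangles are closed under intersection, which gives (a). Part (b) is immediate. For (c), let $U$ be a uniformly random subset of $V$. Then
$$
\mathbf 1\{a(x)\ne a'(y)\}=4\,\mathbb E\big[\mathbf 1\{a(x)\in U\}\,\mathbf 1\{a'(y)\notin U\}\big].
$$
This matrix has norm at most $4$, so its complement has norm at most $5$. ∎

## C Invariance of free energies

We first treat bounded expected degrees, where the bound is non-asymptotic.

**Proposition C.1.** *For every $\epsilon>0$ there is a constant $K$, depending only on $\epsilon,c,r,q,\kappa$ and the number of marks, with the following property. If $d^A_v,d^B_v\le c$ for all $v$, then*
$$
|\mathbb EF(G_A)-\mathbb EF(G_B)|\le\epsilon n+K\|A-B\|_\square,\qquad \operatorname{Var}F(G_A)\le Kn .
$$

*Proof.* **Step 1: interpolation.** Generate $S$, $\Gamma$ and the marks on all of $V$ from the population $(1-t)A+tB$. Let $G=\Gamma[S]$ and $f(t)=\mathbb EF(G)$.

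For $x\neq y$, let $G^+_{xy}$ and $G^-_{xy}$ be the graph $\Gamma[S\cup\{x,y\}]$ with the edge $xy$ forced to be present and absent, respectively. Put $\Delta_{xy}=F(G^+_{xy})-F(G^-_{xy})$. This does not depend on whether $x\in S$, $y\in S$ or $xy\in\Gamma$. Since $\mathbb EF(G)$ is multilinear in the edge probabilities,
$$
f'(t)=\frac12\,\mathbb E\sum_{x\ne y}p_xp_y(B-A)_{xy}\,\Delta_{xy}.\tag{1}
$$
We will also use $\sum_{x,y}p_xp_y|B-A|_{xy}\le2cn$.

**Step 2: locality.** Let $\mathcal B_x$ be the $(2r+1)$-ball of $x$ in $\Gamma[S\cup\{x\}]$, and let $b_x$ be its size. Note that $\mathcal B_x$ is defined without reference to $y$.

Let $U_j$ be the set of vertices within distance $j$ of $\{x,y\}$ in $G^+_{xy}$. A shortest path from $\{x,y\}$ contains only one of $x$ and $y$. Hence every vertex of $U_{2r}$ is within distance $2r$ of the root in $\mathcal B_x$ or in $\mathcal B_y$. Moreover, every edge of $G^+_{xy}[U_{2r}]$ other than $xy$ belongs to one of these balls. An edge at $x$ or $y$ belongs to the corresponding ball. Any other edge has both ends in $S$, and one end is within distance $2r$ of a root.

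The graphs $G$, $G^+_{xy}$ and $G^-_{xy}$ have the same $r$-balls at all vertices outside $U_r$. Their $r$-balls at vertices of $U_r$ lie inside $U_{2r}$. So, for colorings that agree on common vertices, their censuses differ by at most $2(b_x+b_y)$ in $\ell_1$. In particular,
$$
|\Delta_{xy}|\le2\kappa(b_x+b_y).\tag{2}
$$

Let $V_0=\{x\in V:b_x\le M\}$. By (2) and Lemma B.1,
$$
\mathbb E\big[|\Delta_{xy}|\,\mathbf 1\{(x,y)\notin V_0^2\}\big]\le\frac{2\kappa}{M}\,\mathbb E(b_x+b_y)^2\le\frac{8\kappa C_0}{M}.
$$
Pairs outside $V_0^2$ therefore contribute at most $8c\kappa C_0n/M$ to (1). Choose $M$ so that this is at most $\epsilon n/2$.

**Step 3: one Gibbs measure for all pairs.** From now on, fix $S$, $\Gamma$ and the marks. Let $\langle\cdot\rangle$ denote the average over colorings $\sigma$ of $G$ with weights $e^{\Psi(N(G,\sigma))}/Z(G)$. For distinct $x,y\in V_0$, put
$$
\Phi^\pm_\sigma(x,y)=\sum_{\sigma'}\exp\Big(\Psi(N(G^\pm_{xy},\sigma'))-\Psi(N(G,\sigma))\Big),
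$$
where $\sigma'$ ranges over the allowed extensions of $\sigma$ to $S\cup\{x,y\}$. Put $\Phi^\pm_\sigma(x,x)=1$. Then $Z(G^\pm_{xy})=Z(G)\langle\Phi^\pm_\sigma(x,y)\rangle$, so
$$
\Delta_{xy}=\log\langle\Phi^+_\sigma(x,y)\rangle-\log\langle\Phi^-_\sigma(x,y)\rangle .\tag{3}
$$
There are between $1$ and $q^2$ extensions. By Step 2, all values of $\Phi^\pm_\sigma$ lie in the interval $I=[e^{-4\kappa M},\,q^2e^{4\kappa M}]$.

**Step 4: the rectangle norm of $\Phi^\pm_\sigma$.** For each $x\in V_0$, list the vertices of $\mathcal B_x$ as $a_1(x)=x,a_2(x),\dots,a_M(x)$, with repetitions if needed. The *record* of $x$ under $\sigma$ specifies:

- which entries of this list are equal, and which are adjacent;
- the mark of each entry;
- the color of each entry, or a blank if the entry is not in $S$.

The number $n_0$ of possible records depends only on $M$, $q$ and the number of marks. The *overlap* of $x$ and $y$ is the array $(\mathbf 1\{a_i(x)=a_j(y)\})_{i,j\le M}$.

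The two records and the overlap determine the colored union $\mathcal B_x\cup\mathcal B_y$ up to an isomorphism preserving both roots. By Step 2, they determine the restrictions of $G$ and $G^\pm_{xy}$ to $U_{2r}$. They therefore determine the allowed extensions $\sigma'$ and each difference $N(G^\pm_{xy},\sigma')-N(G,\sigma)$. Thus, for fixed $\sigma$, the value $\Phi^\pm_\sigma(x,y)$ is a function of the two records and the overlap.

Fixing the two records selects a rectangle. By Lemma B.3, the indicator of each of the $2^{M^2}$ possible overlaps has norm at most $5^{M^2}$. Consequently
$$
\|\Phi^\pm_\sigma\|_*\le K_0:=q^2e^{4\kappa M}\,n_0^2\,10^{M^2}.
$$
The Gibbs measure does not depend on $(x,y)$, so convexity gives $\|\langle\Phi^\pm_\sigma\rangle\|_*\le K_0$.

**Step 5: the logarithm.** Choose a polynomial $Q(u)=\sum_jQ_ju^j$ with $|Q-\log|\le\epsilon/(4c)$ on $I$. Applying $Q$ entrywise, Lemma B.3(a) gives
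$$
\|Q(\langle\Phi^\pm_\sigma\rangle)\|_*\le K_1:=\sum_j|Q_j|K_0^j.
$$
By (3) and Lemma B.3(b), for every realization,
$$
\Big|\frac12\sum_{x\ne y\in V_0}p_xp_y(B-A)_{xy}\Delta_{xy}\Big|\le K_1\|A-B\|_\square+\frac{\epsilon n}2 .
$$
With Step 2, this gives $|f'(t)|\le\epsilon n+K_1\|A-B\|_\square$. Integrating over $t\in[0,1]$ proves the first claim.

**Step 6: variance.** Apply the Efron–Stein inequality, with one variable for each pair and one for each vertex (its inclusion and its mark).

Resampling the variable of $x$ matters only if $x$ is included in one of the two versions. This has probability at most $2p_x$, independently of $b_x$, and then $F$ changes by at most $2(\log q+2\kappa b_x)$. The pair $xy$ contributes at most $p_xp_yA_{xy}\mathbb E\Delta_{xy}^2$. By (2) and Lemma B.1, the total is $O(n)$. ∎

*Proof of Theorem 4.1.* Let $V_c=\{v:\max(d^A_v,d^B_v)>c\}$. Obtain $A^c$ and $B^c$ by setting the rows and columns in $V_c$ to zero. Then $\|A^c-B^c\|_\square\le\|A-B\|_\square$. For each fixed $c$, Proposition C.1 gives
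$$
\mathbb E|F(G_{A^c})-F(G_{B^c})|=o(n).
$$

Realize $G_{A^c}$ by deleting from $G_A$ the edges at $S\cap V_c$. This set has expected size $O(n/c)$, and only vertices within distance $r$ of it change their balls. By Lemma B.2(b), $|F(G_A)-F(G_{A^c})|$ is negligible as $c\to\infty$. The same holds for $B$, which completes the proof. ∎

## D Invariance of relational ERM

Allow every color at every vertex, and let $\mathcal Q(G)=\{N(G,\sigma)/n:\sigma\in[q]^S\}$.

**Lemma D.1.** *Suppose $A$ and $B$ both satisfy (D) and their samples are equivalent. For all $r,q$, the Hausdorff distance in $\ell_1$ between $\mathcal Q(G_A)$ and $\mathcal Q(G_B)$ tends to $0$ in probability.*

*Proof.* For a fixed $\nu\in\ell_1$, take $\Psi(N)=-\beta\|N-n\nu\|_1$. Then
$$
\Big|\frac{F(G)}{\beta n}+\operatorname{dist}(\nu,\mathcal Q(G))\Big|\le\frac{|S|\log q}{\beta n}.
$$
Letting $n\to\infty$ and then $\beta\to\infty$ gives
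$$
\operatorname{dist}(\nu,\mathcal Q(G_A))-\operatorname{dist}(\nu,\mathcal Q(G_B))=o_p(1).\tag{4}
$$

Fix $\epsilon>0$. By Lemma B.2(c), there is an $M$ for which the following holds with probability at least $1-\epsilon$ for large $n$: both samples have at most $2n$ vertices, and at most $\epsilon n$ balls of size above $M$.

The nonnegative vectors of mass at most $2$ supported on balls of size at most $M$ form a compact set. Take a finite $\epsilon$-net of it. On the event above, every point of either set $\mathcal Q$ is within $2\epsilon$ of the net. Applying (4) to the net bounds the Hausdorff distance by $4\epsilon+o_p(1)$. ∎

*Proof of Theorem 4.2.* We treat one model. For several, take the largest radius and a common net below.

Fix a small $\epsilon>0$, and let $X$ be the set of vertices whose $(2r+1)$-ball has more than $M$ vertices. By non-degeneracy and Lemma B.2, we can choose $w_0>0$ and then $M$ so that, for large $n$, the following holds in both samples with probability at least $1-\epsilon$: each total weight is at least $w_0n$, and each root falls in $X$ with probability at most $\epsilon$. Work on this event.

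Vertices outside $X$ have weight at most $CM$. So two given roots lie outside $X$ and within distance $2r+1$ of each other with probability at most $CM^2/(w_0n)$.

Let $\tilde R$ be the mean of the function in Definition 3.1(2) when each root is drawn, with its weights, from the vertices whose $r$-balls have size at most $M$. The preceding bounds give $|\hat R-\tilde R|=O(\epsilon)+o(1)$ uniformly in $(\gamma,\lambda)$. The implied constant depends only on the model.

Only finitely many marked balls enter $\tilde R$. By uniform continuity, there is a finite set of $q$ points in $\Omega_\lambda$ such that rounding every embedding to this set changes $\tilde R$ by at most $\epsilon$, uniformly in $\gamma$.

A rounded embedding is a $q$-coloring. On such embeddings, $\tilde R$ is a function of $N(G,\lambda)/n$. It is Lipschitz, uniformly in $\gamma$, because the weights are bounded and the normalizing sums are at least $w_0n/2$. Lemma D.1 therefore provides, for every rounded $\lambda$ on one sample, an embedding $\lambda'$ on the other whose value of $\tilde R$ is within $o_p(1)$, uniformly in $\lambda$ and $\gamma$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

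**Remark D.2.** Suppose $\mathsf{Sample}$ is $p$-sampling at rate $j/\sqrt{e(G)}$ with isolated vertices deleted, the loss is bounded and continuous, and $e(G)/n$ is bounded away from zero in probability. By Lemma B.2(a), an edge at a vertex of degree above $M$ is selected with small probability when $M$ is large. For the other edges, the Chen–Stein process bound [21] gives a Poisson approximation with total variation error $O(M/\sqrt{e(G)})$. So the output is approximated by a $\mathrm{Poisson}(j^2)$ number of independent uniform edges. Truncating that number gives a local model whose risk is uniformly close, and Theorem 4.2 extends to this routine.

## E Block models

*Proof of Theorem 4.3.* Write $(T,g)=\sum_{u,v}p_up_vT_{uv}g_{uv}$, and let $\mathcal C$ be the convex hull of the signed rectangles $\pm\mathbf 1_{U\times U'}$. By the minimax theorem,
$$
\min_{0\le B\le C/n}\|A-B\|_\square=\max_{g\in\mathcal C}\Big[(A,g)-\frac Cn(\mathbf 1,g_+)\Big].
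$$
Given $g\in\mathcal C$, let $\hat g$ be the average of $j$ independent random signed rectangles with mean $g$. Then $\mathbb E\hat g_+\le g_++j^{-1/2}$ entrywise. Also, $\hat g_+$ takes values in $[0,1]$ and is constant on each of at most $4^j$ rectangles that partition $V^2$. Since $A$ has no dense spots,
$$
(A,g)\le\mathbb E(A,\hat g_+)\le\frac Cn(\mathbf 1,g_+)+\frac{Cn}{\sqrt j}+4^j\,o(n).
$$
As $j$ is arbitrary, the minimum is $o(n)$. Symmetrizing a minimizer does not increase its distance to $A$.

The weak regularity lemma [22] states that a $[0,1]$-valued kernel on a probability space is within $O(1/\sqrt{\log k})$, in cut norm, of its average over some partition into at most $k$ classes. Apply it to $nB/C$ with vertex weights $p_v/n$. Averaging $B$ over the partition costs $O(Cn/\sqrt{\log k_n})=o(n)$. Setting the diagonal to zero costs at most $C$. So (C) holds, and (D) holds because $d^B_v\le C$. ∎

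*Proof of Corollary 4.4.* Let $A$ be $\rho$ times the adjacency matrix, and let $B_{uv}=c/n=\rho D/|V|$ for $u\ne v$. The expander mixing lemma gives
$$
\|A-B\|_\square\le p^2\rho\,\big(o(D)|V|+D\big)=o(n),
$$
so Theorem 4.1 applies.

The independence number is the maximum, over $2$-colorings, of the number of vertices of color $1$ with no neighbor of color $1$. This is a Lipschitz function of the census. So is the size of a cut, once the negligible contribution of high-degree vertices is dropped. Lemma D.1 shows that both optima agree on the two samples up to $o_p(n)$. Finally, $G_B$ can be coupled with $G(\lfloor n\rfloor,c/n)$ so that they differ in $o_p(n)$ vertices and edges. ∎

*Proof of Proposition 4.5.* Keep $n$ and $\|\cdot\|_\square$ as defined at rate $p$, and sample at rate $Kp$. Let $e(X,X')$ count the ordered adjacent pairs in $X\times X'$, and put
$$
\operatorname{disc}(G)=\max_{X,X'\subseteq S}\Big|e(X,X')-\frac1n\sum_{u\in X,\,v\in X'}W_{z_uz_v}\Big|.
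$$
A pair $(X,X')$ is a $4$-coloring. By Lemmas D.1 and B.2(a), equivalence would imply $\operatorname{disc}(G_A)-\operatorname{disc}(G_B)=o_p(n)$.

Along a subsequence, there are $\delta>0$ and sets $U,U'$ with $|(A-B)(U,U')|\ge\delta n$. Take $X=U\cap S$ and $X'=U'\cap S$. Truncating the expected degrees and applying Chebyshev's inequality gives $e(X,X')=K^2A(U,U')+o_p(n)$. The second term equals $K^2B(U,U')+o_p(n)$. Hence $\operatorname{disc}(G_A)\ge K^2\delta n-o_p(n)$.

In $G_B$, condition on $S$, with $|S|\le2Kn$. Each $e(X,X')$ is a sum of independent terms bounded by $2$, with total variance $O(K^2n)$. Bernstein's inequality and a union bound over the $4^{|S|}$ pairs give $\operatorname{disc}(G_B)\le C_WK^{3/2}n$ with high probability. For $K>(C_W/\delta)^2$, the two bounds rule out equivalence. ∎

## F Minimax classification

Free energies do not directly control the accuracy of a posterior. They do control its scores for predicting noisy versions of a label, because these scores are derivatives of a free energy. We first show that such scores determine the classification error.

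### F.1 Scoring rules

Let $\mathcal P$ be the simplex of distributions on $\mathcal Y$. For $h\in C^1(\mathcal P)$, define
$$
\Lambda_h(\mu,y)=h(\mu)+\nabla h(\mu)\cdot(e_y-\mu).
$$
Then $\sum_y\mu(y)\Lambda_h(\mu,y)=h(\mu)$.

A vector $t\in[\frac14,\frac34]^{\mathcal Y}$ defines a *channel*, which turns the label $y$ into a bit with mean $t(y)$. Let $\mathsf H$ be the binary entropy function and $h_t(\mu)=\mathsf H(\mu\cdot t)$. Direct computation gives
$$
\Lambda_t(\mu,y):=\Lambda_{h_t}(\mu,y)=-t(y)\log(\mu\cdot t)-(1-t(y))\log(1-\mu\cdot t).
$$

**Lemma F.1.** *For every smooth $h$ and $\epsilon>0$, there are rational channels $t_1,\dots,t_J$ and reals $c_j$ with $\sup|\Lambda_h-\sum_jc_j\Lambda_{t_j}|\le\epsilon$.*

*Proof.* It suffices to show that the $h_t$ span a dense subspace of $C^1(\mathcal P)$. Rational channels then suffice by continuity.

Take $t=\frac13\mathbf 1+ua$ with $a\in\mathbb R^{\mathcal Y}$, and differentiate $i$ times in $u$ at $0$. The difference quotients converge in $C^1$, so the closed span contains $\mathsf H^{(i)}(\frac13)\,(\mu\cdot a)^i$.

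None of these coefficients vanishes. We have $\mathsf H(\frac13)>0$ and $\mathsf H'(\frac13)=\log2$, and for $i\ge2$,
$$
\mathsf H^{(i)}(\tfrac13)=-(i-2)!\,\big[(-1)^i3^{i-1}+(3/2)^{i-1}\big]\ne0 .
$$
Powers of linear forms span the polynomials, which are dense in $C^1(\mathcal P)$. ∎

From now on, take
$$
h(\mu)=1-\tau\log\sum_ye^{\mu(y)/\tau},
$$
and let $\phi(\mu)$ be the distribution with $\phi_y(\mu)\propto e^{\mu(y)/\tau}$. Since $\nabla h=-\phi$, we get $\Lambda_h(\mu,y)=1-\phi_y(\mu)-\tau\operatorname{Ent}(\phi(\mu))$. Therefore
$$
1-\phi_y(\mu)\le\Lambda_h(\mu,y)+\tau\log|\mathcal Y|,\qquad h(\mu)\le1-\max_y\mu(y).\tag{5}
$$

### F.2 Candidate classifiers

A *candidate* consists of a positive block model $\Theta'=(\pi',W',\ell')$, channels $t_1,\dots,t_J$, and positive numbers $\alpha_0,\tau,\rho$ with $\alpha_0+J\rho<\alpha$. It acts as follows.

1. Draw $s$ uniformly from $[0,\rho]^J$.
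2. By thinning and randomizing the available labels, give each vertex an independent *observation*. This is its label with probability $\alpha_0$, the index $j$ and a bit from channel $t_j$ with probability $s_j$, and nothing otherwise.
3. Compute the posterior law $\mu_v$ of the label of $v$ under $\mathrm{SBM}_n(\Theta')$, given the graph and the observations at all other vertices.
4. Predict a label for $v$ drawn from $\phi(\mu_v)$.

The posterior on types given all observations is proportional to $e^{H(\sigma)}$. Here $\sigma$ ranges over the assignments consistent with the observed labels, and
$$
H(\sigma)=\sum_v\log\pi'_{\sigma_v}+\sum_{uv\in E}\log W'_{\sigma_u\sigma_v}+\sum_{uv\notin E}\log\Big(1-\frac{W'_{\sigma_u\sigma_v}}n\Big)+\sum_{v\text{ with a bit}}\log\Pr(\text{bit}_v\mid\ell'(\sigma_v)).
$$

Suppose $A$ has block structure $\Theta$. Let $f_A(s)=n^{-1}\mathbb E\log\sum_\sigma e^{H(\sigma)}$, with data from $G_A$. Let $f_0(s)$ be the same quantity with $\Theta$ in place of $\Theta'$ and with data from $\mathrm{SBM}_n(\Theta)$.

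**Lemma F.2.** *Suppose $\ell'=\ell$, and $(\pi',W')$ is entrywise within a sufficiently small $\zeta$ of $(\pi,W)$. Then $\limsup_n\sup_s|f_A(s)-f_0(s)|\le C_\Theta\,\zeta$.*

*Proof.* Replacing $\Theta'$ by $\Theta$ changes $H$ by $O(\zeta)(|S|+|E|+|S|^2/n)$, uniformly in $\sigma$. This has mean $O(\zeta n)$. So assume $\Theta'=\Theta$. It suffices to treat an arbitrary sequence $s=s_n$.

Regard the observations as marks. An observed label $y$ has the list $\ell^{-1}(y)$, and every other mark has the list $[k]$. We make two changes to $H$.

- Write the edge term as $\frac12\sum_v\sum_{u\sim v}\log W_{\sigma_u\sigma_v}$, and drop the vertices $v$ of degree above $M$. The error is negligible, by Lemma B.2(a) for $G_A$, and because degrees in $\mathrm{SBM}_n$ are Poisson with bounded means.
- Replace the non-edge term by $-\frac1{2n}\sum_{a,b}W_{ab}\min(N_a,2n)\min(N_b,2n)$, where $N_a=|\sigma^{-1}(a)|$. The error is at most a constant times $(|S|+|E|)/n+|S|^2/n^2+\mathbf 1\{|S|>2n\}|S|^2/n$, which has mean $o(n)$.

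Both bounds are uniform in $\sigma$. The modified $H$ is a Lipschitz function of the census with $r=1$. By Theorem 4.1, its expected free energies on $G_A$ and $G_B$ differ by $o(n)$.

It remains to compare $G_B$ with $\mathrm{SBM}_n(\Theta)$. Given the number of vertices of each type, they have the same law up to isomorphism. These numbers differ by $o(n)$ in $L^2$. Realize both graphs as induced subgraphs of a block model with the larger number of each type, and let $n'$ be its size. Removing one vertex changes the free energy by at most $\log k$ plus $2\kappa$ times the size of its $1$-ball. Given the numbers, this has mean $O(1+n'/n)$. By Cauchy–Schwarz, the total expected change is $o(n)$. Let $M\to\infty$ to finish. ∎

For a function $g$ on $\mathcal P\times\mathcal Y$, define
$$
P_A(g)=\frac1n\,\mathbb E\sum_{v\in S}g(\mu_v,y_v),
$$
where the expectation includes $s$. Define $P_0$ in the same way for $\mathrm{SBM}_n(\Theta)$ with $\Theta'=\Theta$. Both are probability measures. Whether the label of $v$ is available is independent of $(\mu_v,y_v)$. So the error of the candidate on $G_A$ is $P_A(1-\phi_y(\mu))$.

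**Lemma F.3.** *For every $\Theta$, $\alpha'<\alpha$ and $\epsilon>0$, there is a candidate with rational parameters whose error is at most $R_n^*(\Theta,\alpha')+4\epsilon+o(1)$ on every sequence of populations with block structure $\Theta$.*

*Proof.* Choose rational parameters in the following order:

1. $\alpha_0\in(\alpha',\alpha)$, and $\tau$ with $\tau\log|\mathcal Y|\le\epsilon$;
2. channels $t_j$, with coefficients $c_j$, from Lemma F.1;
3. $\rho$ with $\alpha_0+J\rho<\alpha$;
4. $\Theta'$ as in Lemma F.2, with $2C_\Theta\zeta\sum_j|c_j|\le\epsilon\rho$.

Increasing $s_j$ moves probability at each vertex from "nothing" to "a bit from channel $t_j$". Adding such a bit at $v$ multiplies the partition function by $\mu_v\cdot t_j$ if the bit is $1$, and by $1-\mu_v\cdot t_j$ if it is $0$. The bit has mean $t_j(y_v)$. Therefore
$$
\partial_jf_A(s)=-\frac1n\,\mathbb E\Big[\sum_{v\in S}\Lambda_{t_j}(\mu_v,y_v)\,\Big|\,s\Big].
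$$
This identity does not require the posterior to be correctly specified, and it holds for $f_0$ as well. Average it over the cube, integrating first in $s_j$. This gives
$$
|P_A(\Lambda_{t_j})-P_0(\Lambda_{t_j})|\le\frac2\rho\sup_s|f_A(s)-f_0(s)|.
$$
By Lemmas F.1 and F.2, $P_A(\Lambda_h)\le P_0(\Lambda_h)+3\epsilon+o(1)$.

Under $P_0$, the conditional law of $y$ given $\mu$ is $\mu$. By (5),
$$
P_0(\Lambda_h)=P_0(h(\mu))\le P_0\big(1-\max_y\mu(y)\big)\le R_n^*(\Theta,\alpha').
$$
The last step holds because the observations include exact labels at rate $\alpha_0>\alpha'$, and more information cannot increase a Bayes risk. The first inequality in (5) completes the proof. ∎

### F.3 Proof of Theorem 4.6

*(a)* Enumerate the candidates with rational parameters, and let $\theta=n^{-1/2}$. Assign each revealed vertex to a validation set with probability $\theta/\alpha$, and otherwise to a training set.

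Using only the training labels, run those of the first $n^{1/4}$ candidates that satisfy $\alpha_0+J\rho\le\alpha-\theta$ and $\max W'<n$. Output the predictions of one that makes the fewest validation mistakes. Every fixed candidate is run once $n$ is large.

Condition on the labeled sample, the training set and all the predictions. Let $E_i$ be the number of mistakes of candidate $i$ outside the training set. Each vertex outside the training set is in the validation set independently, with probability $\theta'=\theta/(1-\alpha+\theta)\ge\theta$. So the number of validation mistakes, divided by $\theta'$, has mean $E_i$ and variance at most $|S|/\theta$.

The largest of these deviations therefore has expectation at most $(n^{1/4}\cdot n/\theta)^{1/2}=n^{7/8}$. Hence the selected candidate makes at most $\mathbb EE_i+2n^{7/8}$ mistakes in expectation, for each candidate $i$ that is run. Moreover,
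$$
\mathbb EE_i=(1-\alpha+\theta)\,n\,P_A(1-\phi_y(\mu)),
$$
with $P_A$ and $\phi$ taken for candidate $i$. Choose $i$ by Lemma F.3, divide by $(1-\alpha)n$, and let $\epsilon\to0$.

*(b)* Let $p=n/|V|$. Draw a random population on $V$ with i.i.d. types from $\pi$ and independent edges of probability $W_{z_uz_v}/n$.

The number of its edges between two given sets has variance $O(|V|/p)$, conditionally on the types. Bernstein's inequality and a union bound over the $4^{|V|}$ pairs of sets give, with probability $1-o(1)$,
$$
\|A-B\|_\square=O\big(p^2|V|/\sqrt p\big)=O(n\sqrt p)=o(n).
$$
With probability $1-o(1)$, the type frequencies are also within $|V|^{-1/3}$ of $\pi$. Call a population *good* if both bounds hold. Every sequence of good populations has block structure $\Theta$.

Averaged over the population, the sample is the block model on $\mathrm{Bin}(|V|,p)$ vertices. This is within total variation distance $p$ of $\mathrm{SBM}_n(\Theta)$, by the standard Poisson approximation to the binomial. Since $|S|/n$ is bounded in $L^2$ under both laws, the average error of any classifier is at least $R_n^*(\Theta,\alpha)-o(1)$.

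The error on any one population is at most $1$, and the population is good with probability $1-o(1)$. Hence some good population has error at least $R_n^*(\Theta,\alpha)-o(1)$. ∎
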